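# Towards the Limits of Gradient-Based RLHF: An Exponential Lower Bound under Constant Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) showed that the empirical KL-regularized RLHF objective with a linear reward has no spurious stationary points, and proved a $T^{-1/4}$ rate for gradient ascent. We determine how far this rate can be improved. Let $B$ be the reward scale divided by the KL coefficient. The best worst-case optimization error of a deterministic algorithm making $T$ exact value and gradient queries is of order $\min\{B,\,e^{\Theta(B)}/T^3\}$. The lower bound needs only two responses per prompt, and its reference policy answers every prompt optimally with probability at least $1/3$. Thus momentum, adaptive steps, line search and quasi-Newton updates can all need exponentially many queries, even from a good base model. The obstruction extends to randomized algorithms with bounded queries and exponentially small oracle error. In contrast, gradients at two different KL coefficients reduce the cost to a polynomial.

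## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) fine-tunes a language model by maximizing its reward minus a KL penalty to a reference policy. Li et al. (2026) analyzed this procedure end to end for linear rewards and Boltzmann policies. They found that the empirical objective, though not concave, is maximized at each of its stationary points. Their bound for $T$ steps of Gradient Ascent (GA) has an optimization term of order $T^{-1/4}$, whose constant depends on a condition number of the feature covariance.

This analysis leaves two questions open. First, what is the best exponent of $T$ that holds without a condition number? Second, does the benign landscape allow a cost polynomial in the reward scale? Plain gradient ascent can be exponentially slow because it suppresses responses that it later needs (Huang et al., 2026). One might expect a better optimizer to avoid this, since it can take long steps or return to the reference policy, where nothing has been suppressed.

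We answer both questions for the class of all deterministic first-order algorithms. Our construction has a direction along which the gradient of the reward cancels the gradient of the KL penalty, up to an exponentially small error. The cancellation holds on an entire line of parameters through the reference policy, and every policy on that line is poor. We then remove the remaining error exactly, using prompts of small total weight.

With $B$ denoting the reward scale divided by the KL coefficient, our results are as follows.

- **Lower Bounds under Constant Coverage.** Every deterministic algorithm making $T$ exact queries has worst-case error $\Omega(B\min\{1,e^{cB}/T^3\})$, even if the reference policy is optimal with probability at least $1/3$ on every prompt (Theorem 1). Randomized algorithms with bounded queries have worst-case error $\Omega(B)$ if the oracle may err by $e^{-cB}$ (Theorem 2).
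- **Upper Bounds with One and Two KL Coefficients.** A deterministic algorithm attains $e^{O(B)}/T^3$ on every instance (Theorem 3). With gradients at two KL coefficients, the error drops to $O(C_{\rm cov}B^4/T)$, where $C_{\rm cov}$ measures coverage by the reference policy (Theorem 4).

Sections 2 and 3 discuss earlier work and define the problem. Section 4 presents the cancellation. Sections 5 and 6 state the lower and upper bounds. All proofs are in the appendix.

## 2 Related Work

**Convergence of Policy Gradient Methods.** Convergence under entropy regularization has been studied for tabular softmax policies (Mei et al., 2020), for log-linear policies (Chen et al., 2026), and for natural gradients (Cen et al., 2022). Mei et al. also analyze a decaying regularization coefficient. On the negative side, gradients vanish when the initial policy has low reward variance (Razin et al., 2024). Policy gradient can take exponential time in multi-step problems (Li et al., 2023), and without regularization it can fail under a realizable linear reward (Lin et al., 2025).

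The closest result is due to Huang et al. (2026). They give a tabular bandit with constant coverage on which exact REINFORCE, with a constant learning rate at most $1/5$ and any fixed KL coefficient, needs $\exp(\Omega(\varepsilon^{-1/2}))$ steps to become $\varepsilon$-optimal. They also obtain polynomial guarantees by resetting the reference policy.

These negative results concern particular update rules. Ours allow an arbitrary update rule, and the error is a constant fraction of the reward range. In exchange, our instances use shared features and are tuned to the KL coefficient.

**Oracle Complexity.** We use the chain functions and resisting rotations of Nemirovski and Yudin (1983) and Nesterov (2004), in the form given by Carmon et al. (2020). Hinder et al. (2020) prove nearly matching bounds for quasar-convex functions, another class without spurious stationary points, but their hard functions are not RLHF objectives. The exponent $1/3$ in the query complexity is known for quadratics of bounded nuclear norm (Liu et al., 2023). We show that it is also the exact exponent for the nonconcave RLHF objective. The main new ingredient is the cancellation that produces the factor $e^{\Omega(B)}$.

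## 3 Formal Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|p\|_A^2=p^\top Ap$. Let $\sigma(s)=1/(1+e^{-s})$ and $\beta=\log 2$, so that $\sigma(-\beta)=1/3$. The constants $c,c_0,c_1,B_0,M_0$ and those hidden in asymptotic notation are positive and absolute.

### 3.1 Preliminaries

We use the model of Li et al. (2026). An *instance* consists of training prompts $S=(x_1,\dots,x_n)$, a finite response set, a reference policy $\pi_{\rm ref}$ of full support, features $\phi(x,a)\in\mathbb R^d$, and a reward $r$. Policies have the form
$$\pi_\theta(a|x)\propto\pi_{\rm ref}(a|x)\,e^{\langle\theta,\phi(x,a)\rangle}.$$
The objective is
$$J_S(\theta)=\frac1n\sum_{i=1}^n f_\theta(x_i),\qquad f_\theta(x)=\mathbb E_{a\sim\pi_\theta}[r(x,a)]-\mathrm{KL}\big(\pi_\theta(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big).$$

**Assumption 1.** The features satisfy $\|\phi(x,a)\|\le1$, and $r(x,a)=\langle\theta^*,\phi(x,a)\rangle$ with $\|\theta^*\|\le B$, where $B\ge1$.

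A problem with feature bound $C$, parameter bound $D$ and KL coefficient $\lambda$ rescales to this form with $B=CD/\lambda$. The parameter $\theta^*$ maximizes $J_S$, so the *optimization error* is
$$L(\theta)=J_S(\theta^*)-J_S(\theta).$$
It equals the population suboptimality gap when the prompt distribution is uniform on $S$. The reference policy has $L(0)\le2B$.

**Definition 1 (Coverage).** The coefficient $C_{\rm cov}$ is the smallest number such that, on every prompt, $\pi_{\rm ref}$ gives probability at least $1/C_{\rm cov}$ to the set of responses with the highest reward.

The Boltzmann form of $\pi_{\theta^*}$ implies $\pi_{\theta^*}\le C_{\rm cov}\,\pi_{\rm ref}$.

**Definition 2 (First-Order Algorithm).** A first-order algorithm is given $d$, $B$ and $T$. It adaptively queries $T$ points $\theta\in\mathbb R^d$, receives $J_S(\theta)$ and $\nabla J_S(\theta)$ at each, and outputs any $\hat\theta\in\mathbb R^d$. It has unlimited computation but no other access to the instance. An oracle is *$\tau$-accurate* if each value and gradient it returns is within $\tau$ of the truth in norm.

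This class contains full-batch GA with any step sizes, momentum methods, Adam, nonlinear conjugate gradients and L-BFGS, with or without line searches and restarts.

## 4 Structure of the Optimization Error

Let $V(\theta)=\frac1n\sum_i\mathrm{Cov}_{a\sim\pi_\theta(\cdot|x_i)}[\phi(x_i,a)]$ and $\Delta=\theta-\theta^*$. Assumption 1 gives $\operatorname{tr}V(\theta)\le1$. Li et al. (2026) established the identities
$$L(\theta)=\frac1n\sum_{i=1}^n\mathrm{KL}\big(\pi_\theta(\cdot|x_i)\,\|\,\pi_{\theta^*}(\cdot|x_i)\big),\qquad \nabla L(\theta)=V(\theta)\Delta.\tag{1}$$

**Binary prompts.** A binary prompt $(v,b)$ has responses $0$ and $1$, with features $0$ and $v$, and $\pi_{\rm ref}(1)=\sigma(b)$. By (1), its gradient is
$$\nabla f_\theta=\sigma'\big(b+\langle v,\theta\rangle\big)\,\langle v,\theta^*-\theta\rangle\,v.\tag{2}$$
A *mixture* is a finite positive measure $\mu$ on binary prompts, with objective $J_\mu(\theta)=\int f_\theta\,d\mu$. We construct mixtures first, and then rescale them and convert them to training sets.

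**Cancellation along a line.** The following lemma is the basis of both lower bounds.

**Lemma 1.** *Let $M\ge M_0$, and let $\delta\in[e^{-c_0M},2e^{-c_0M}]$ be rational. Write $\theta=(s,t)\in\mathbb R^2$ and take $\theta^*=(3M,M)$. There is a mixture $\mu$ of total weight in $[2,3]$, with $\|v\|\le11$ and $C_{\rm cov}\le3$, that has the following properties.*

*(i) For every $s\in\mathbb R$,*
$$\partial_tJ_\mu(s,0)=\delta M\big[6\sigma'(s/2-\beta)+4\sigma'(s/2+\beta)\big].$$

*(ii) The mixture contains two prompts, called the core prompts, each of weight at least $1/4$. Whenever $|t|\le1/6$, one of them has $\mathrm{KL}(\pi_\theta\|\pi_{\theta^*})\ge M/4$.*

The core prompts need opposite responses, and the coordinate $s$ cannot tell them apart. On their own they would produce a large gradient in $t$. We cancel it with a continuum of *decoy prompts*, on which the reference policy is already good. The decoy weights come from deconvolving the logistic density. Most of the proof checks that this gives positive weights, bounded rewards and constant coverage simultaneously.

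## 5 Lower Bounds for Gradient-Based Algorithms

### 5.1 RL with Exact Gradients

An exponentially small gradient does not by itself give a lower bound, because an algorithm with exact gradients can magnify it. We therefore add a chain of $T$ coordinates that cancels the residual in Lemma 1(i) exactly. Each query reveals at most one further coordinate, and the chain has weight only $O(\delta T^3)$.

**Theorem 1.** *Let $B\ge B_0$, $T\ge1$ and $d=2T+3$. For every deterministic first-order algorithm, there is an instance satisfying Assumption 1, with two responses per prompt and $C_{\rm cov}\le3$, on which*
$$L(\hat\theta)\ \ge\ cB\min\Big\{1,\ \frac{e^{cB}}{T^3}\Big\}.$$

To interpret this, take $C=D=1$ and undo the rescaling by $\lambda$. Rewards then lie in $[-1,1]$, and a constant error remains after $e^{\Omega(1/\lambda)}$ queries. On the same instance, selecting the best of $N$ reference samples returns an optimal response with probability at least $1-(2/3)^N$.

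**Remark 1.** For binary prompts, $V(\theta)$ is a positive combination of the matrices $vv^\top$, so its column space contains every training feature. If the prompt space is $S$, the feature coverage residual of Li et al. (2026) is therefore zero for this training set. Theorem 1 is consistent with their bound, which contains a condition number, and it shows that this condition number must be large on our instances.

### 5.2 RL with Inexact Gradients

The same mixture defeats randomized algorithms if the oracle has a very small error.

**Theorem 2.** *Let $R\ge B\ge B_0$ and $T\ge1$. There is a dimension $d\le TR^4e^{O(B)}$ for which the following holds. For every randomized first-order algorithm whose queries and output have norm at most $R$, there are an instance satisfying Assumption 1, with two responses per prompt and $C_{\rm cov}\le3$, and an $e^{-cB}$-accurate oracle such that*
$$\mathbb P\big(L(\hat\theta)\ge cB\big)\ge\tfrac12 .$$

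Here $T$ is arbitrary, so no number of queries independent of the dimension suffices. The training set in Theorem 1 is chosen in the worst case, while the one in Theorem 2 can be a large i.i.d. sample.

## 6 Upper Bounds for Gradient-Based Algorithms

### 6.1 The Optimization Error under One KL Coefficient

We next show that Theorem 1 has the correct form.

**Theorem 3.** *There is a deterministic first-order algorithm that, on every instance satisfying Assumption 1, uses $T$ exact queries and returns $\hat\theta$ with*
$$L(\hat\theta)\le\min\big\{2B,\ e^{O(B)}/T^3\big\}.$$

The bound does not depend on the dimension, the number of responses, coverage or conditioning. The algorithm is a damped Newton method whose linear systems are solved by conjugate gradients. At error $\epsilon$, the negative curvature of $L$ is at most $e^{O(B)}\epsilon$. After adding that much regularization, the trace bound on $V$ lets conjugate gradients find a useful step in $e^{O(B)}\epsilon^{-1/3}$ queries.

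**Corollary 1.** *For $B\ge B_0$ and $0<\epsilon<cB$, the deterministic, dimension-free query complexity of reaching optimization error $\epsilon$ is $e^{\Theta(B)}\epsilon^{-1/3}$. The same holds over instances with two responses and $C_{\rm cov}\le3$.*

### 6.2 The Optimization Error under Two KL Coefficients

The cancellation depends on the relative weight of reward and penalty. Let $J^\lambda_S$ be the objective with its KL term multiplied by $\lambda$. Then
$$\nabla J_S^\lambda(\theta)=V(\theta)(\theta^*-\lambda\theta).\tag{3}$$
This is affine in $\lambda$, so the gradients at $\lambda=1$ and $\lambda=2$ determine all the others. Let $\ell=\lceil6B\rceil$, start at $\theta=0$, and iterate
$$\theta\leftarrow\theta+\frac1\ell\sum_{j=1}^{\ell}\big(\nabla J_S^{\ell/j}\big)\big(j\theta/\ell\big).\tag{4}$$
The output is the iterate with the largest observed value of $J_S$. Error is still measured at $\lambda=1$.

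**Theorem 4.** *Under Assumption 1, with a total of $T$ queries to $(B/T)$-accurate oracles for $J_S^1$ and $J_S^2$, the output of (4) satisfies*
$$L(\hat\theta)=O\big(C_{\rm cov}B^4/T\big).$$

A second coefficient therefore removes the exponential cost in both lower bounds. Some polynomial dependence on coverage remains necessary.

**Proposition 1.** *Let $B\ge B_0$, and let $Q$ be an integer with $2\le Q\le e^{cB}$. For every deterministic algorithm making $T$ exact queries to the objectives $J_S^\lambda$, at coefficients of its choice, there is an instance with $C_{\rm cov}\le Q$ on which $L(\hat\theta)\ge cB\min\{1,Q/T^3\}$.*

## 7 Concluding Discussion

For deterministic algorithms that see only the values and gradients of the RLHF objective, the best rate uniform over instances is $T^{-3}$. Its constant is exponential in the reward scale, even with a good reference policy. Coverage gives a polynomial guarantee once the algorithm can separate the reward gradient from the penalty gradient.

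The constants in the exponents of Theorems 1 and 3 differ, and we have not optimized them. Our lower bounds do not cover randomized algorithms with an exact oracle. They also do not cover algorithms that use per-prompt gradients, the Fisher matrix or reference resets.

## Impact Statement

This work is theoretical. Its hard instances are worst-case constructions, and we make no claim that they are typical of language model training.

# Appendix

## A The Critical Lemma

Define
$$\psi_\pm(s)=\sigma'(s-\beta)\pm\sigma'(s+\beta),\qquad \kappa(s)=2\sigma'(2s).$$
We first construct the weights and rewards of the decoys.

**Lemma 2.** *For $M$ and $\delta$ as in Lemma 1, there are continuous functions $w>0$ and $m$ on $\mathbb R$ such that $\int w=2+4\delta$, $|m|\le2M$, and $\xi\,m(\xi)\le0$ whenever $|\xi|\ge\beta/2$. Moreover, for all $s\in\mathbb R$,*
$$\int w(\xi)\big(m(\xi)-s\big)\kappa(s-\xi)\,d\xi=s\psi_+(s)-M\psi_-(s)-\delta\big[s\psi_+(s/2)+M\psi_-(s/2)\big].\tag{5}$$

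*Proof.* We use a classical inversion of the logistic kernel (see Hirschman and Widder, 1955). Suppose $G$ is analytic on $|\operatorname{Im}z|<\pi$, real on $\mathbb R$, and decays exponentially, uniformly on $|\operatorname{Im}z|\le\pi/2$. Put
$$\mathcal DG(\xi)=\frac1\pi\int_{-\pi/2}^{\pi/2}G(\xi+iy)\,dy.$$
This function is real, and $\mathcal D$ preserves parity. Shifting the contour shows that $\mathcal D$ multiplies the Fourier transform by $\sinh(\pi\omega/2)/(\pi\omega/2)$. The Fourier transform of $\kappa$ is the reciprocal of this factor. Hence
$$\kappa*\mathcal DG=G.\tag{6}$$

For $|y|\le\pi/2$ we have
$$|\sigma'(\xi+iy)|=\frac1{2(\cosh\xi+\cos y)}\le e^{-|\xi|},\qquad \operatorname{Im}\sigma(\xi+iy)=\frac{\sin y}{2(\cosh\xi+\cos y)}.$$
The first formula shows that (6) applies to all the functions below. The second gives, for $\alpha\in\{1,\frac12\}$,
$$\mathcal D[\sigma'(\alpha\,\cdot+b)](\xi)=\frac{\sin(\pi\alpha/2)}{\pi\alpha\,\big[\cosh(\alpha\xi+b)+\cos(\pi\alpha/2)\big]}.$$

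Let $g_\alpha^\pm=\mathcal D[\psi_\pm(\alpha\,\cdot)]$. By the last formula, $g_\alpha^+$ is positive and even, $g_\alpha^-$ is odd and positive on $(0,\infty)$, and $|g_\alpha^-|\le g_\alpha^+$. Also $e^{\alpha\xi}g_\alpha^\pm(\xi)$ has a positive limit as $\xi\to\infty$. So there is an absolute $c_1>0$ with
$$g_\alpha^+(\xi)\ge c_1e^{-\alpha|\xi|}\quad(\xi\in\mathbb R),\qquad g_\alpha^-(\xi)\ge c_1e^{-\alpha\xi}\quad(\xi\ge\beta/2).\tag{7}$$

Let $h=\mathcal D[s\mapsto2s\psi_+(s)]$. It is odd, and the bound on $|\sigma'|$ gives $|h(\xi)|\le16(1+|\xi|)e^{-|\xi|}$. Set $c_0=c_1/128$. We claim that, for large $M$,
$$|h(\xi)|\le c_1M\big(e^{-|\xi|}+\delta e^{-|\xi|/2}\big).\tag{8}$$
This is immediate if $16(1+|\xi|)\le c_1M$. Otherwise $|\xi|>8c_0M-1\ge4c_0M$, and
$$16(1+|\xi|)e^{-|\xi|/2}\le64e^{-|\xi|/4}\le64\delta\le c_1M\delta,$$
which again gives (8).

Now define
$$w=g_1^++\delta g_{1/2}^+,\qquad m=\frac{h-M\big(g_1^-+\delta g_{1/2}^-\big)}{w}.$$
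By (7) and (8), $|h|\le Mw$, so $|m|\le2M$. The same inequalities give $m(\xi)\le0$ for $\xi\ge\beta/2$, and $m$ is odd. Finally, (6) gives
$$(\kappa*w)(s)=\psi_+(s)+\delta\psi_+(s/2),$$
$$\big(\kappa*(wm)\big)(s)=2s\psi_+(s)-M\psi_-(s)-\delta M\psi_-(s/2).$$
Integrating the first identity gives $\int w=2+4\delta$. Subtracting $s$ times the first from the second gives (5). ∎

**Proof of Lemma 1.** Take $M_0\ge6$ large enough that Lemma 2 holds and $\delta\le1/16$. Put $\gamma(\xi)=3-m(\xi)/M\in[1,5]$. The mixture consists of the following prompts.

| Prompt | $v$ | $b$ | Weight | Reward $\langle v,\theta^*\rangle$ |
|---|---|---|---|---|
| First core | $(1,-2)$ | $-\beta$ | $1/2$ | $M$ |
| Second core | $(1,-4)$ | $\beta$ | $1/4$ | $-M$ |
| Decoy $\xi\in\mathbb R$ | $(2,-2\gamma(\xi))$ | $-2\xi$ | $\frac{w(\xi)}{2\gamma(\xi)}\,d\xi$ | $2m(\xi)$ |
| Two correctors | $(\frac12,1)$ | $\pm\beta$ | $2\delta$ each | $5M/2$ |

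The decoys have total weight at most $1+2\delta<2$. We add the prompt $(v,b)=(0,0)$ as a further decoy, indexed by $\xi=+\infty$, to bring their total to exactly $2$. It has $f_\theta\equiv0$. The total weight is then $11/4+4\delta\le3$, and $\|v\|\le2\sqrt{26}<11$.

*Coverage.* If $|b|\le\beta$, both responses have reference probability at least $1/3$. The remaining prompts are decoys with $|\xi|>\beta/2$. For these, $b=-2\xi$ and the reward $2m(\xi)$ have a nonnegative product, so the more likely reference response is optimal. Thus $C_{\rm cov}\le3$.

*Part (i).* By (2), the core prompts contribute
$$-(M-s)\sigma'(s-\beta)+(M+s)\sigma'(s+\beta)=s\psi_+(s)-M\psi_-(s)$$
to $\partial_tJ_\mu(s,0)$. The decoys contribute the negative of the left side of (5). The correctors contribute $\delta(5M-s)\psi_+(s/2)$. The sum is $\delta M[5\psi_+(s/2)+\psi_-(s/2)]$, as claimed.

*Part (ii).* Note that $4|t|\le\beta$. If $s\le0$, the first core prompt has logit $s-2t-\beta\le0$. If $s\ge0$, the second has logit $s-4t+\beta\ge0$. In either case, $\pi_\theta$ gives probability at least $1/2$ to a response whose probability under $\pi_{\theta^*}$ is $\sigma(\beta-M)\le e^{\beta-M}$. The entropy of $\pi_\theta$ is at most $\log 2$, so the KL divergence is at least $(M-\beta)/2-\log2\ge M/4$. ∎

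## B Some Regularity Properties of $L$ and $V$

Part (a) below is the usual quasi-self-concordance estimate (cf. Bach, 2010).

**Lemma 3.** *Under Assumption 1, the following hold for all $\theta$ and $\theta'$, with $V=V(\theta)$.*

*(a) $V(\theta)\preceq e^{2\|\theta-\theta'\|}V(\theta')$. The same holds for each prompt separately.*

*(b) $\frac12V-2\|\Delta\|_V^2\,I\preceq\nabla^2L(\theta)\preceq(1+2\|\Delta\|)V$.*

*(c) $\|\nabla^2L(\theta)\|\le1+2\|\Delta\|$, and the third derivative of $L$ has operator norm $O(1+\|\Delta\|)$.*

*Proof.* We have $\pi_\theta\le e^{2\|\theta-\theta'\|}\pi_{\theta'}$. For any function $z$ of the response, $\mathrm{Var}_{\pi_\theta}z\le\mathbb E_{\pi_\theta}(z-\mathbb E_{\pi_{\theta'}}z)^2$. These two facts give (a).

Let $\bar\phi=\phi-\mathbb E_{\pi_\theta}\phi$, so that $\|\bar\phi\|\le2$. Differentiating (1) gives
$$\nabla^2L(\theta)=\mathbb E\big[\bar\phi\bar\phi^\top(1+\langle\bar\phi,\Delta\rangle)\big],$$
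where $x$ is uniform on $S$ and $a\sim\pi_\theta$. This gives the upper bound in (b) and the first claim in (c). For the lower bound in (b), use $1+y\ge\frac12-\frac12y^2$ and $\bar\phi\bar\phi^\top\preceq4I$.

The third derivative is twice the third cumulant of $\phi$, plus the fourth cumulant contracted with $\Delta$, averaged over prompts. Both cumulants are bounded by absolute constants. ∎

## C Some Technical Lemmas

For the first lemma, fix $k\ge1$ and work in $\mathbb R^{k+2}$ with basis $e_0,\dots,e_{k+1}$. Write $s=\langle\theta,e_0\rangle$, $t=\langle\theta,e_{k+1}\rangle$ and $E_j=\operatorname{span}(e_0,\dots,e_j)$. Set
$$\theta^*=3Me_0+\frac M{\sqrt k}\sum_{i=1}^k\Big(2-\frac ik\Big)e_i+Me_{k+1},\qquad\text{so that }\|\theta^*\|\le4M.\tag{9}$$

**Lemma 4 (Chain).** *Let $\alpha\in[0,1]$, $b\in\mathbb R$, and let $\varrho>0$ be rational. There is a finitely supported mixture $\nu$ of prompts $(v,b)$ with $\|v\|\le2$, whose weights are rational and sum to at most $4\varrho k^3$, such that for all $0\le j<k$ and $\theta\in E_j$,*
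$$\nabla J_\nu(\theta)\in-\varrho M\,\sigma'(\alpha s+b)\,e_{k+1}+E_{j+1}.$$

*Proof.* For $1\le i<k$, let $y_i=e_i-e_{i+1}$ and $p_i=2\varrho k^2$. Let $y_k=e_k-e_{k+1}/(2\sqrt k)$ and $p_k=4\varrho k$. Then $\sum_ip_i\le4\varrho k^3$, and $p_i\langle y_i,\theta^*\rangle=2\varrho M\sqrt k$ for every $i$. Give weight $p_i/2$ to each of the two prompts $(\alpha e_0\pm y_i,\,b)$.

Let $\theta\in E_j$. Pairs with $i\le j$ have features, and hence gradients, in $E_{j+1}$. For $i>j$ we have $\langle y_i,\theta\rangle=0$. By (2), such a pair contributes a multiple of $e_0$ plus $2\varrho M\sqrt k\,\sigma'(\alpha s+b)\,y_i$. The claim follows from $\sum_{i>j}y_i=e_{j+1}-e_{k+1}/(2\sqrt k)$. ∎

**Lemma 5 (Seymour and Zaslavsky, 1984).** *Let $\Omega$ be a path-connected topological space, with a finite Borel measure $\nu$ that is positive on nonempty open sets. If $\Psi:\Omega\to\mathbb R^p$ is continuous and integrable, then there are finitely many points $\xi_1,\dots,\xi_N\in\Omega$ with*
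$$\frac1N\sum_{i=1}^N\Psi(\xi_i)=\frac1{\nu(\Omega)}\int\Psi\,d\nu.$$

Finally, let $q(p)=\langle g,p\rangle+\frac12p^\top Ap$ with $A\succ0$. The conjugate gradient method (Hestenes and Stiefel, 1952) starts at $p_0=0$. It sets $u_i=\nabla q(p_{i-1})/\|\nabla q(p_{i-1})\|$ and lets $p_i$ minimize $q$ on $\operatorname{span}(u_1,\dots,u_i)$. The $u_i$ are orthonormal, and the method uses only the products $Au_i$. If a gradient vanishes, the method stops at the exact minimizer.

**Lemma 6.** *For every vector $p^\circ$,*
$$q(p_N)-q(p^\circ)\le\frac{2\|p^\circ\|^2}{N^3}\sum_{i=1}^Nu_i^\top Au_i.$$

*Proof.* Put $D_i=q(p_i)-q(p^\circ)$, $z_i=|\langle u_i,p^\circ\rangle|$ and $h_i=u_i^\top Au_i$. We may assume $D_N>0$, so all $D_i>0$. Convexity and $\nabla q(p_{i-1})\perp p_{i-1}$ give $D_{i-1}\le z_i\|\nabla q(p_{i-1})\|$. Minimizing along $u_i$ gives
$$D_{i-1}-D_i\ge\frac{\|\nabla q(p_{i-1})\|^2}{2h_i}\ge\frac{D_{i-1}^2}{2z_i^2h_i}.$$
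Dividing by $D_{i-1}D_i$ and summing yields $1/D_N\ge\sum_i1/(2z_i^2h_i)$. Hölder's inequality gives
$$N^3\le\Big(\sum_iz_i^2\Big)\Big(\sum_ih_i\Big)\Big(\sum_i\frac1{z_i^2h_i}\Big).$$
Since $\sum_iz_i^2\le\|p^\circ\|^2$, the claim follows. ∎

## D Proofs for Section 5

**Proof of Theorem 1.** Let $M=B/44$ and $k=T$, and take $\theta^*$ from (9).

*Step 1: exact cancellation.* Place the mixture of Lemma 1 in the coordinates $(s,t)$. Add two chains from Lemma 4, with
$$(\alpha,b,\varrho)=(\tfrac12,-\beta,6\delta)\quad\text{and}\quad(\alpha,b,\varrho)=(\tfrac12,\beta,4\delta).$$
Call the resulting objective $\tilde J$. Its total weight is $Z\le3+40\delta T^3$. The chain prompts have $|b|=\beta$, so $C_{\rm cov}\le3$. By Lemma 1(i) and Lemma 4, the components along $e_{k+1}$ cancel, and
$$\theta\in E_j\ \Longrightarrow\ \nabla\tilde J(\theta)\in E_{j+1}\qquad(0\le j<T).\tag{10}$$

*Step 2: rotation.* Let $U\in\mathbb R^{d\times(T+2)}$ have orthonormal columns $u_0,\dots,u_{T+1}$. Replace each feature $v$ by $Uv/11$, replace $\theta^*$ by $11U\theta^*$, and divide the weights by $Z$. Assumption 1 now holds, and the objective is $\tilde J(U^\top\theta/11)/Z$.

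Write $\theta_1,\dots,\theta_T$ for the queries and $\theta_{T+1}$ for the output. Choose $u_0$ arbitrarily. When the algorithm announces $\theta_i$, choose a unit vector $u_i$ orthogonal to $u_0,\dots,u_{i-1}$ and to $\theta_1,\dots,\theta_i$. This is possible because $d=2T+3$.

These choices ensure $U^\top\theta_i\in E_{i-1}$. By (10), the answer to query $i$ depends only on $u_0,\dots,u_i$. We can therefore give it before choosing the later columns, and it is correct for the final $U$. The output has $t=0$.

*Step 3: a finite training set.* Keep $U$ and the queries fixed. Let $\Psi(\xi)$ list the values and gradients of decoy $\xi$ at $\theta_1,\dots,\theta_T$. This map is bounded and continuous on $\mathbb R$. For a binary prompt,
$$f_\theta=\sigma(b+\langle v,\theta\rangle)\langle v,\theta^*-\theta\rangle+\log\big(1-\sigma(b)+\sigma(b)e^{\langle v,\theta\rangle}\big).$$
As $\xi\to+\infty$, we have $b\to-\infty$ while $v$ stays bounded. Together with (2), this shows $\Psi(\xi)\to0=\Psi(+\infty)$.

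Apply Lemma 5 to the decoy measure on $(-\infty,+\infty]$. It replaces this measure by $N$ decoys of weight $2/N$ each, without changing any oracle answer or the total weight. All weights are now rational, so repeating prompts turns the normalized mixture into a training set $S$.

The algorithm makes the same queries on $S$ and returns the same output. Every term of $L$ in (1) is nonnegative, so Lemma 1(ii) gives
$$L(\hat\theta)\ge\frac M{16Z}\ge\frac M{16\,(3+80e^{-c_0M}T^3)}.$$
Substituting $M=B/44$ proves the theorem. ∎

**Proof of Theorem 2.** Take $M=B/44$. Normalize the mixture of Lemma 1 to a probability distribution, divide its features by $11$, and multiply $\theta^*$ by $11$. Call its objective $\bar J(s,t)$. Lemma 1(i) gives $|\partial_t\bar J(s,0)|\le\delta M$.

Draw $S$ i.i.d. from this distribution. On the disc of radius $R$, the functions $f_\theta(x)$ and $\nabla f_\theta(x)$ are bounded and Lipschitz in $\theta$, uniformly in $x$. By the uniform law of large numbers, with probability tending to one as $n\to\infty$, the values and gradients of $J_S$ and $\bar J$ differ by at most $\delta$ on this disc. Also with probability tending to one, each core prompt has frequency at least $1/13$. Fix such an $S$.

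Let $t_0=\delta/(5R)$ and $d=1+\lceil2(T+1)R^2/t_0^2\rceil$. For $j\in\{2,\dots,d\}$, let instance $j$ use the first coordinate of $\mathbb R^d$ as $s$ and the $j$th as $t$. If $\|\theta\|\le R$ and $|t|\le t_0$, its oracle returns
$$\bar J(s,0)\quad\text{and}\quad\partial_s\bar J(s,0)\,e_1.\tag{11}$$
Otherwise it answers exactly. By (1) and Lemma 3(c), the gradient and Hessian of $J_S$ have norm at most $5R$ on the disc. So the error of (11) is at most $\delta+5Rt_0+\delta M=(M+2)\delta$. This is at most $e^{-cB}$ for suitable $c$ and $B_0$.

The answers (11) do not depend on $j$. Fix the algorithm's random seed, and run it with (11) as the answer to every query. Its $T+1$ points have norm at most $R$. Hence at most $(T+1)R^2/t_0^2\le(d-1)/2$ coordinates ever exceed $t_0$ in absolute value.

For every other $j$, the run on instance $j$ is identical, and its output has $|t|\le t_0$. Lemma 1(ii) then gives $L(\hat\theta)\ge M/52$. Averaging over the seed, some $j$ has failure probability at least $1/2$. ∎

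## E Proofs for Section 6

**Proof of Theorem 3.** Let $K=\lceil e^{12B}\rceil$ and $P(\theta)=(\|\theta\|-B)_+^2$. The function $P$ is convex, has a $2$-Lipschitz gradient, and vanishes at $\theta^*$.

The algorithm starts at $0$ and runs stages with $\epsilon=2B,\,B,\,B/2,\dots$. Within a stage, put $F=L+\epsilon P$. We show that a stage starting with $F\le\epsilon$ ends with $F\le\epsilon/2$. This implies the starting condition of the next stage. The first stage satisfies it because $L(0)\le2B$.

A stage consists of $K^7$ steps. At the current point $\theta$, let
$$g=\nabla F(\theta),\qquad A_0=\nabla^2L(\theta)+(4K+2)\epsilon I,\qquad N=\lceil K^4\epsilon^{-1/3}\rceil.$$
A step runs $N$ conjugate gradient iterations on $q(p)=\langle g,p\rangle+\frac12p^\top Ap$, where $A$ is symmetric and $\|A-A_0\|\le\epsilon$. It then moves to $\theta+p/(2K)$, where $p$ is the result. Step 4 below explains how gradient queries supply the products with $A$.

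*Step 1: bounds on the model.* Suppose $F(\theta)\le\epsilon$. Then $\|\theta\|\le2B$, $\|\Delta\|\le3B$ and $\|\nabla P(\theta)\|\le2$. Write $V=V(\theta)$ and $G=V+\epsilon I$. Integrating (1) gives
$$L(\theta)=\int_0^1\rho\,\Delta^\top V(\theta^*+\rho\Delta)\Delta\,d\rho.$$
By Lemma 3(a),
$$2L(\theta)/K\le\|\Delta\|_V^2\le2KL(\theta)\le2K\epsilon.\tag{12}$$
Lemma 3(b) then yields
$$\tfrac12G\preceq A\preceq5KG.\tag{13}$$

*Step 2: the model controls $F$.* The conjugate gradient output has $q(p)\le0$. By (13) and $g=V\Delta+\epsilon\nabla P(\theta)$,
$$\tfrac14\|p\|_G^2\le-\langle g,p\rangle\le\big(\|\Delta\|_V+2\sqrt\epsilon\big)\|p\|_G.$$
Thus $\|p\|\le4(\sqrt{2K}+2)\le K$, and the move has length at most $1$. Along it, Lemma 3 gives $\nabla^2L\preceq9Be^2V\preceq KV$. Using the smoothness of $P$ and then (13),
$$F\Big(\theta+\frac p{2K}\Big)\le F(\theta)+\frac{\langle g,p\rangle}{2K}+\frac{\|p\|_G^2}{8K}\le F(\theta)+\frac{q(p)}{2K}.\tag{14}$$
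In particular, $F$ never increases during the stage.

*Step 3: progress.* Suppose also that $F(\theta)>\epsilon/2$. Convexity of $P$ and (12) give
$$\langle g,\Delta\rangle\ge\|\Delta\|_V^2+\epsilon P(\theta)\ge F(\theta)/K>\epsilon/(2K).$$
Moreover $\|\Delta\|_G^2\le(2K+9B^2)\epsilon\le3K\epsilon$. Therefore $p^\circ=-K^{-4}\Delta$ has norm at most $1$, and
$$q(p^\circ)\le-\frac{\epsilon}{2K^5}+\frac{15\epsilon}{2K^6}\le-\frac{2\epsilon}{K^6}.$$
Since $\operatorname{tr}V\le1$, (13) gives $\sum_{i\le N}u_i^\top Au_i\le5K(1+N\epsilon)$. By Lemma 6 and $\epsilon\le2B$,
$$q(p)-q(p^\circ)\le\frac{10K}{N^3}+\frac{10K\epsilon}{N^2}\le\frac{\epsilon}{K^6}.$$
By (14), the step decreases $F$ by at least $\epsilon/(2K^7)$. So $F\le\epsilon/2$ after $K^7$ steps.

*Step 4: implementation.* Given $u_i$, one query yields
$$a_i=\frac{\nabla L(\theta+\eta u_i)-\nabla L(\theta)}{\eta}+(4K+2)\epsilon u_i.$$
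By Lemma 3(c), a small $\eta$ depending only on $B$ and $\epsilon$ ensures $\|a_i-A_0u_i\|\le\epsilon/\sqrt{2N}$. For each $l<i$, replace the component of $a_i$ along $u_l$ by $\langle a_l,u_i\rangle$, and use the resulting vector as $Au_i$.

These products come from a symmetric matrix of the required kind. After $i$ products, extend $u_1,\dots,u_i$ to an orthonormal basis. For $l\le i$ and $j\ge l$, define the $(l,j)$ and $(j,l)$ entries of $A-A_0$ to be $\langle a_l-A_0u_l,u_j\rangle$. Set all other entries to zero. This matrix reproduces the products so far, and the Frobenius norm of $A-A_0$ is at most $\epsilon$. By induction on $i$, the computation is an exact conjugate gradient run on such a matrix.

*Step 5: counting queries.* A stage costs at most $K^7(N+1)\le3K^{11}\epsilon^{-1/3}$ queries. Summing a geometric series, all stages up to and including level $\epsilon$ cost at most $K^{12}\epsilon^{-1/3}$. If the budget runs out at level $\epsilon$, the current point therefore satisfies $L\le\epsilon\le\min\{2B,K^{36}/T^3\}$. ∎

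**Proof of Theorem 4.** Let $\bar V(\theta)=\frac1\ell\sum_{j=1}^\ell V(j\theta/\ell)$. We first show that
$$L(\theta)\le7\ell\,C_{\rm cov}\|\Delta\|_{\bar V(\theta)}^2\qquad\text{whenever }\|\theta\|\le3B.\tag{15}$$

Fix a prompt and put $z(a)=\langle\Delta,\phi(x,a)\rangle$. Draw $a\sim\pi_\theta$ and $a'\sim\pi_{\theta^*}$ independently, and let $Y=z(a)-z(a')$. Then $\mathbb EY$ is the sum of the two KL divergences between these policies. Also, $Y$ is the log-ratio of the probabilities of $(a,a')$ and $(a',a)$. Pairing these two outcomes, as in Hasegawa and Van Vu (2019), gives
$$\mathrm{KL}(\pi_\theta\|\pi_{\theta^*})\le\mathbb EY=\mathbb E[Y\tanh(Y/2)]\le\tfrac12\mathbb EY^2.$$

Use a subscript $\rho\in[0,1]$ for moments under $\pi_{\rho\theta}$. Center both terms of $Y$ at $\mathbb E_0z$, and use $\pi_{\theta^*}\le C_{\rm cov}\pi_{\rm ref}$. This gives
$$\mathrm{KL}(\pi_\theta\|\pi_{\theta^*})\le\mathrm{Var}_1z+(\mathbb E_1z-\mathbb E_0z)^2+C_{\rm cov}\mathrm{Var}_0z.\tag{16}$$
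We have $\frac d{d\rho}\mathbb E_\rho z=\mathrm{Cov}_\rho(z,\langle\theta,\phi\rangle)$, and
$$\int_0^1\mathrm{Var}_\rho\langle\theta,\phi\rangle\,d\rho=\mathbb E_1\langle\theta,\phi\rangle-\mathbb E_0\langle\theta,\phi\rangle\le2\|\theta\|\le\ell.$$
By Cauchy–Schwarz, the middle term of (16) is at most $\ell\int_0^1\mathrm{Var}_\rho z\,d\rho$. Lemma 3(a) gives $\mathrm{Var}_\rho z\le e\,\mathrm{Var}_{j/\ell}z$ for $\rho\in[(j-1)/\ell,j/\ell]$. So the right side of (16) is at most $(1+e+eC_{\rm cov})\sum_j\mathrm{Var}_{j/\ell}z$. Averaging over prompts proves (15).

Now run $N=\lfloor T/(2\ell)\rfloor$ iterations of (4). If $N=0$, the output $0$ already satisfies the theorem. Otherwise, compute each gradient as
$$\nabla J_S^\lambda=(2-\lambda)\nabla J_S^1+(\lambda-1)\nabla J_S^2.$$
By (3), the iteration is
$$\Delta_{i+1}=(I-\bar V(\theta_i))\Delta_i+\zeta_i,$$
where the oracle error satisfies $\|\zeta_i\|\le2\ell B/T\le B/N$. Since $0\preceq\bar V\preceq I$, we have $\|\Delta_i\|\le2B$ and $\|\theta_i\|\le3B$ throughout. Hence
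$$\|\Delta_{i+1}\|^2\le\|\Delta_i\|^2-\|\Delta_i\|_{\bar V(\theta_i)}^2+5B^2/N.$$
Summing shows that one of the $N$ queried iterates has $\|\Delta_i\|^2_{\bar V(\theta_i)}\le6B^2/N$. By (15), its error is $O(C_{\rm cov}B^4/T)$. The term $j=\ell$ in (4) also supplies the value of $J_S$ at each iterate, so selecting the best observed value loses at most a further $2B/T$. ∎

**Proof of Proposition 1.** Take $M=B/44$, $k=T$ and $\theta^*$ from (9). Choose $c$ small enough that $\log Q\le M/2$. Use the prompt $(e_{k+1},b_Q)$ with weight $1$, where $\sigma(b_Q)=1/Q$. Add the chain of Lemma 4 with $\alpha=b=0$ and $\varrho=4\sigma'(b_Q)\le4/Q$. All weights are rational, their sum is at most $1+16T^3/Q$, and $C_{\rm cov}\le Q$.

Let $\theta\in E_j$ with $j<T$. The first prompt and the chain pairs with $i>j$ have $\langle v,\theta\rangle=0$, so by (3) their gradients do not depend on $\lambda$. Their components along $e_{k+1}$ sum to $M\sigma'(b_Q)-\varrho M/4=0$. The other pairs have gradients in $E_{j+1}$ for every $\lambda$. Thus (10) holds for all coefficients simultaneously.

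Step 2 in the proof of Theorem 1 now forces an output with $t=0$. At that output, the first prompt has KL divergence at least $(M-\log Q)/2-\log2\ge M/8$. Dividing by the total weight completes the proof. ∎
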